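\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\pC}{\widehat{C}}

\title{Unscented Kalman Inversion: A Short Proof of Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Huang~\cite{HH} introduced a version of unscented Kalman inversion (UKI) that doubles the covariance before each analysis step. Their main convergence theorem says that, for a linear forward map of any rank, the mean converges exponentially to a least-squares solution and the precision converges exponentially to the flat-prior posterior precision. We give a short proof that uses no eigenvalues, no splitting of the parameter space, and no advance knowledge of the limit. The $n$th mean is the value at $t=2^{-n}$ of a rational function that is bounded on $(0,1]$, and such a function has no pole at $0$. This gives the sharp rate $2^{-n}$ and identifies the limit. We also show that an exponent in the accompanying nonlinear estimate of~\cite{HH} must be halved, and we prove the corrected estimate.
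\end{abstract}

\section{Introduction}
Calibrating a model against measurements leads to the inverse problem of finding $\theta\in\R^{N_\theta}$ from data
\begin{equation}
y=\G(\theta)+\eta\in\R^{N_y},\qquad \eta\sim\N(0,\Sigma_\eta),\quad \Sigma_\eta\succ0 .
\end{equation}
In the optimization approach one minimizes the misfit
\begin{equation}
\Phi(\theta)=\tfrac12\bigl\|\Sigma_\eta^{-1/2}(y-\G(\theta))\bigr\|^2 .
\end{equation}
In the Bayesian approach with a flat prior one studies the posterior density proportional to $e^{-\Phi}$. Kalman inversion addresses both tasks by filtering the artificial system
\begin{subequations}\label{eq:dynamics}
\begin{align}
\theta_{n+1}&=\theta_n+\omega_{n+1}, & \omega_{n+1}&\sim\N(0,\Sigma_\omega),\\
y_{n+1}&=\G(\theta_{n+1})+\nu_{n+1}, & \nu_{n+1}&\sim\N(0,\Sigma_\nu),
\end{align}
\end{subequations}
with independent noises and with every observation set equal to $y$.

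Huang and Huang~\cite[Theorem~3.1]{HH} found a choice of $\Sigma_\omega$ and $\Sigma_\nu$ for which the filtering mean and precision converge exponentially whenever $\G(\theta)=G\theta$ is linear. The precision is easy to treat, and so is the mean when $G$ is injective. The difficulty is the mean when $G$ has a kernel. In that case $\Phi$ has many minimizers and the covariance grows exponentially. Our purpose is to give one short argument that covers every $G$.

\subsection{Literature Review}
The proof in~\cite[Appendix~B]{HH} splits the mean along $\operatorname{Range}(G^T)\oplus\operatorname{Ker}(G)$. It bounds the precision from both sides, estimates the spectral radius of the update of the first component, and sums the increments of the second. Huang, Huang, Reich and Stuart~\cite[Theorem~1]{HHRS} use the spectral-radius argument with a Gaussian prior, which removes the kernel. They also observe that each step is a geometric average of the current density and the posterior. See~\cite{CRS} for a survey of these methods.

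The closest work is that of Che, Huang, Mao and Wang~\cite[Theorem~1]{CHMW}. They obtain the sharp rate, the limit and an explicit constant for any $G$, and they also allow a singular initial covariance. Their proof whitens the initial covariance, diagonalizes the whitened Hessian, and constructs the limit in the observable eigenspace. It then shows that the increments of the mean stay in that space and solves the reduced recursion.

Our ingredients are classical. Propagating the precision together with the precision times the mean is the information form of the Kalman filter~\cite{AM}. The resulting description of the iterates as regularized least-squares solutions is standard in Kalman inversion~\cite[Lemma~2.4]{JS} and in recursive least squares with forgetting~\cite[Theorem~1 and Proposition~2]{GBB}. In the latter setting, geometric convergence is proved under persistent excitation~\cite{JJBA}, \cite[Theorem~7]{GBB}, which here means that $G$ is injective. Comparing a regularized solution with an exact minimizer is a basic step of Tikhonov theory, where rates are usually derived by spectral calculus~\cite{EHN}. Finally, studying a singular limit through rational dependence on a parameter is a device familiar from Blackwell's work on discounted dynamic programming~\cite{Blackwell}.

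\subsection{Our Contributions}
The contribution to the linear theory is the proof, which combines these ingredients. The conclusions are known from~\cite{HH,CHMW}.
\begin{itemize}
\item We prove \cite[Theorem~3.1]{HH} in full, starting from the update equations. After the information form, the proof consists of one comparison inequality and Cramer's rule. These replace the subspace decompositions and spectral arguments of~\cite{HH,CHMW}. The rank and the kernel of $G$ do not appear.
\item The same lines give the sharp rate $2^{-n}$ and show which minimizer is selected.
\item Separately, we show that the nonlinear estimate \cite[Theorem~3.5]{HH} fails with its printed exponent, and we prove it with half that exponent.
\end{itemize}

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:theory} states the results. Section~\ref{sec:app} works out two model problems. The appendices contain the proofs.

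\section{The Algorithm}\label{sec:alg}
The method starts from $\theta_0\sim\N(m_0,C_0)$ and maintains a Gaussian approximation $\N(m_n,C_n)$ to the law of $\theta_n$ given $y_1=\dots=y_n=y$.

\subsection{Unscented Kalman Inversion (UKI)}
\begin{itemize}
\item \emph{Prediction.} Keep the mean $m_n$ and set $\pC=C_n+\Sigma_\omega$.
\item \emph{Sigma points.} Let $d_1,\dots,d_{2N_\theta}$ be the columns of $cL$ and $-cL$, where $\pC=LL^T$ is the Cholesky factorization and $c>0$ is fixed. Put $g_j=\G(m_n+d_j)-\G(m_n)$ and
\[
\pC^{\theta p}=\frac1{2c^2}\sum_j d_jg_j^T,\qquad
\pC^{pp}=\frac1{2c^2}\sum_j g_jg_j^T+\Sigma_\nu .
\]
\item \emph{Analysis.} With the gain $K=\pC^{\theta p}(\pC^{pp})^{-1}$, set
\[
m_{n+1}=m_n+K\bigl(y-\G(m_n)\bigr),\qquad C_{n+1}=\pC-K(\pC^{\theta p})^T .
\]
\end{itemize}

\subsection{Choice of Hyperparameters}
Throughout we use the choice made in~\cite{HH},
\begin{equation}\label{eq:hyper}
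\Sigma_\nu=2\Sigma_\eta,\qquad \Sigma_\omega=C_n,\qquad\text{so that}\qquad \pC=2C_n .
\end{equation}

\section{Theoretical Insights}\label{sec:theory}
For a linear problem, each step under \eqref{eq:hyper} halves the weight of the initial guess. All the means therefore lie on one curve, parametrized by that weight $t$. We study the curve near $t=0$ instead of estimating individual steps.

\subsection{The Linear Setting}
Let $\G(\theta)=G\theta$. Then $g_j=Gd_j$, and $\sum_jd_jd_j^T=2c^2\pC$, so the UKI is the exact Kalman filter for \eqref{eq:dynamics}:
\begin{equation}\label{eq:update}
m_{n+1}=(\I-KG)m_n+Ky,\qquad C_{n+1}=(\I-KG)\pC,\qquad
K=\pC G^T(G\pC G^T+\Sigma_\nu)^{-1}.
\end{equation}
Write
\[
H=G^T\Sigma_\eta^{-1}G,\qquad b=G^T\Sigma_\eta^{-1}y,\qquad
R(\theta)=\tfrac12(\theta-m_0)^TC_0^{-1}(\theta-m_0).
\]
Since $\nabla\Phi(\theta)=H\theta-b$, the minimizers of $\Phi$ are the solutions of $H\theta=b$. As in every linear least-squares problem, at least one exists. The Hessian $H$ is the precision matrix of the flat-prior posterior, which is improper when $H$ is singular.

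\begin{theorem}\label{th:linear}
Let $G$, $y$ and $m_0$ be arbitrary, and let $C_0\succ0$. Under \eqref{eq:hyper}, the iterates \eqref{eq:update} satisfy $C_n\succ0$ and
\[
C_n^{-1}=H+2^{-n}(C_0^{-1}-H),\qquad m_n=m_\infty+\bigO(2^{-n}),
\]
where $m_\infty$ is a minimizer of $\Phi$. Among all minimizers of $\Phi$, it is the one with the smallest value of $R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

This contains every assertion of \cite[Theorem~3.1]{HH}, under the same hypotheses.

\begin{remark}
The formula for $C_n^{-1}$ gives $C_n\preceq2^nC_0$ for every $G$. It also gives $C_n=H^{-1}+\bigO(2^{-n})$ when $G$ is injective.
\end{remark}

\subsection{The Nonlinear Setting}
Nothing in this subsection is needed for Theorem~\ref{th:linear}. Let $N_y=N_\theta$, and let $\G$ be a bijection of $\R^{N_\theta}$ with differentiable inverse. Following~\cite{HH}, we compare the posterior with the law of the pull-back variable $\theta^\eta=\G^{-1}(y-\eta)$. Write $J=|\det d\G^{-1}|$, and let $\rho$ be the spectral radius of $\Sigma_\eta$.

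\begin{theorem}\label{th:nonlinear}
Suppose that $\rho\le1$ and that, for positive constants $c_0,\dots,c_3$,
\begin{enumerate}
\item $|J(u)-J(v)|\le c_0\|u-v\|^{c_1}$ for all $u,v$;
\item $\E\|\theta^\eta\|^4\le c_2$;
\item $Z=\int e^{-\Phi(\theta)}\,d\theta$ is finite and $Z\ge c_3$.
\end{enumerate}
Then the mean and covariance of the posterior $Z^{-1}e^{-\Phi}$ differ from those of $\theta^\eta$, entry by entry, by
\[
\bigO\bigl(\rho^{c_1/2}\sqrt{\det\Sigma_\eta}\bigr).
\]
The implied constant depends only on $c_0,\dots,c_3$ and $N_\theta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonlinear}.
\end{proof}

\begin{remark}
Under the same assumptions, \cite[Theorem~3.5]{HH} states the bound with $\rho^{c_1}$ in place of $\rho^{c_1/2}$. Either bound must be read uniformly over problems with given constants. Indeed, for fixed $\G$ and $y$, assumption~1 and \eqref{eq:weight} give $Z\to0$ as $\rho\to0$, so assumption~3 eventually fails. Section~\ref{sec:counter} shows that the uniform bound with $\rho^{c_1}$ is false.
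\end{remark}

\begin{remark}
The description of stationary points of extended Kalman inversion in \cite[Theorem~3.6]{HH} can be read off from \eqref{eq:average}. One step of that method is \eqref{eq:update} with $G=d\G(m_n)$ and with data $y-\G(m_n)+Gm_n$. At a stationary pair $(m_*,C_*)$ with $C_*\succ0$, equation \eqref{eq:average} becomes $C_*^{-1}=G^T\Sigma_\eta^{-1}G$ and $G^T\Sigma_\eta^{-1}(y-\G(m_*))=0$. If $G$ is invertible, then $m_*=\G^{-1}(y)$ and $C_*=G^{-1}\Sigma_\eta G^{-T}$. These are the mean and covariance of the linearization $\G^{-1}(y)-G^{-1}\eta$ of $\theta^\eta$.
\end{remark}

\section{Applications}\label{sec:app}
Two problems that can be solved by hand test the rates in the two theorems.

\subsection{Linear 2-Parameter Model Problem}
Take $G=(1\ \ 1)$, $y=1$, $\Sigma_\eta=1$, $m_0=0$ and $C_0=\I$. With $t=2^{-n}$, equation \eqref{eq:curve} and Cramer's rule give
\[
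\begin{pmatrix}1&1-t\\1-t&1\end{pmatrix}m_n=(1-t)\begin{pmatrix}1\\1\end{pmatrix},
\qquad
m_n=\frac{t(1-t)}{t(2-t)}\begin{pmatrix}1\\1\end{pmatrix}.
\]
The determinant $t(2-t)$ vanishes at $t=0$, and $C_n$ is unbounded. In the mean the factor $t$ cancels, and the proof of Theorem~\ref{th:linear} shows that such a cancellation always occurs. Each entry of $m_\infty-m_n$ equals $t/(4-2t)$, so the rate $2^{-n}$ is sharp.

\subsection{Nonlinear 1-Parameter Model Problem}\label{sec:counter}
For $0<\sigma<1$ take $y=0$, $\Sigma_\eta=\sigma^2$ and $\G^{-1}(u)=u/\sigma-\cos u$. This is a smooth increasing bijection with $J(u)=1/\sigma+\sin u$. Let $U=-\eta\sim\N(0,\sigma^2)$. Then
\[
\E|\theta^\eta|^4\le8\bigl(\E(U/\sigma)^4+1\bigr)=32,\qquad Z=\sqrt{2\pi}\,\sigma\,\E J(U)=\sqrt{2\pi}.
\]
So the assumptions of Theorem~\ref{th:nonlinear} hold for all $\sigma$ with $c_0=c_1=1$, $c_2=32$ and $c_3=\sqrt{2\pi}$. The weight in \eqref{eq:weight} is $W=1+\sigma\sin U$, and the two means differ by
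\[
\E\bigl[(U/\sigma-\cos U)\,\sigma\sin U\bigr]=\E[U\sin U]=\sigma^2e^{-\sigma^2/2}.
\]
This has exactly the order $\sigma^2$ given by Theorem~\ref{th:nonlinear}. The exponent printed in~\cite{HH} would give $\bigO(\sigma^3)$.

\section{Conclusion}
For linear problems, the UKI means sample a bounded rational curve at the points $2^{-n}$. Their exponential convergence follows, whatever the rank of the forward map. The argument relies on finite dimension and on linearity. In the nonlinear setting we have corrected the comparison between the posterior and the pull-back law, but we make no claim about convergence of the iteration.

\appendix
\section{Proof of Theorem~\ref{th:linear}}\label{app:linear}
\begin{proof}
\emph{Each step is an average.} Suppose that $C_n\succ0$, and put
\[
P=\pC^{-1}+G^T\Sigma_\nu^{-1}G=\tfrac12(C_n^{-1}+H)\succ0 .
\]
Since $P\pC G^T=G^T\Sigma_\nu^{-1}(G\pC G^T+\Sigma_\nu)$, we have $PK=G^T\Sigma_\nu^{-1}$ and hence $P(\I-KG)=\pC^{-1}$. Multiplying the two updates in \eqref{eq:update} by $P$ gives
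\begin{equation}\label{eq:average}
C_{n+1}^{-1}=\tfrac12(C_n^{-1}+H),\qquad C_{n+1}^{-1}m_{n+1}=\tfrac12(C_n^{-1}m_n+b).
\end{equation}
By induction, $C_n^{-1}=2^{-n}C_0^{-1}+(1-2^{-n})H\succ0$ and $m_n=x(2^{-n})$, where $x(t)$ is the unique solution of
\begin{equation}\label{eq:curve}
\bigl(tC_0^{-1}+(1-t)H\bigr)\,x(t)=tC_0^{-1}m_0+(1-t)b,\qquad 0<t\le1 .
\end{equation}

\emph{The curve is bounded.} Equation \eqref{eq:curve} says that $x(t)$ minimizes the convex quadratic $tR+(1-t)\Phi$. Comparing it with any minimizer $\theta_*$ of $\Phi$ gives
\begin{equation}\label{eq:compare}
t\bigl(R(x(t))-R(\theta_*)\bigr)\le(1-t)\bigl(\Phi(\theta_*)-\Phi(x(t))\bigr)\le0 .
\end{equation}
So $x(t)$ stays in the bounded set $\{R\le R(\theta_*)\}$.

\emph{The curve has no pole at $0$.} By Cramer's rule, each entry of $x(t)$ is a quotient of polynomials $p(t)/q(t)$, which we take in lowest terms. If $q(0)=0$, then $p(0)\ne0$ and the entry is unbounded as $t\downarrow0$, a contradiction. So $x$ extends differentiably to $t=0$, and with $m_\infty=x(0)$ we get
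\[
m_n=x(2^{-n})=m_\infty+\bigO(2^{-n}).
\]
Letting $t\downarrow0$ in \eqref{eq:curve} gives $Hm_\infty=b$, so $m_\infty$ minimizes $\Phi$. By \eqref{eq:compare} and continuity, $R(m_\infty)\le R(\theta_*)$ for every minimizer $\theta_*$.
\end{proof}

\begin{remark}
The theorem does not ask for an explicit constant, but the one in~\cite{CHMW} is easily recovered. Use the inner product $\langle u,v\rangle_0=u^TC_0^{-1}v$. For $G\ne0$, let $\gamma>0$ be the minimum of $v^THv$ over unit vectors orthogonal to $\operatorname{Ker}(G)$ in this inner product. By \eqref{eq:curve}, $x(t)-m_0$ is orthogonal to $\operatorname{Ker}(G)$ for every $t$, and hence so is $e=x(t)-m_\infty$. Also $(tC_0^{-1}+(1-t)H)e=tC_0^{-1}(m_0-m_\infty)$. Multiplying by $e^T$ and applying the Cauchy--Schwarz inequality at $t=2^{-n}$ gives
\[
\|m_n-m_\infty\|_0\le\frac{\|m_0-m_\infty\|_0}{1+(2^n-1)\gamma}.
\]
\end{remark}

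\section{Proof of Theorem~\ref{th:nonlinear}}\label{app:nonlinear}
\begin{proof}
We use the change of variables of~\cite[Appendix~C]{HH}, and condense the estimates that follow it there into one variance bound. Put $U=y-\eta$, $Z_\eta=\sqrt{(2\pi)^{N_\theta}\det\Sigma_\eta}$ and $\epsilon=\rho^{c_1/2}\sqrt{\det\Sigma_\eta}\le1$. Since $\G^{-1}$ is a differentiable bijection, $\int h=\int (h\circ\G^{-1})J$ for every nonnegative measurable $h$ \cite[Theorem~7.26]{Rudin}. Therefore
\begin{equation}\label{eq:weight}
Z=Z_\eta\,\E J(U),\qquad
\frac1Z\int fe^{-\Phi}=\E[f(\theta^\eta)W],\qquad W=\frac{Z_\eta}{Z}J(U),
\end{equation}
whenever $f(\theta^\eta)W$ is integrable. In particular $\E W=1$. The variance of $J(U)$ is at most its mean square distance from the constant $J(y)$, so
\[
\E(W-1)^2\le\frac{Z_\eta^2}{c_3^2}\,\E\bigl(J(U)-J(y)\bigr)^2
\le\frac{c_0^2Z_\eta^2}{c_3^2}\,\E\|\eta\|^{2c_1}=\bigO(\epsilon^2).
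\]
The last step uses $\|\eta\|^2\le\rho\|\xi\|^2$, where $\xi=\Sigma_\eta^{-1/2}\eta$ is standard Gaussian.

Let $f$ be a coordinate of $\theta$ or a product of two coordinates. Then $\E f(\theta^\eta)^2\le1+c_2$, and the Cauchy--Schwarz inequality gives $\E[f(\theta^\eta)(W-1)]=\bigO(\epsilon)$. Thus the first and second moments of the two laws differ by $\bigO(\epsilon)$. Since $\|\E\theta^\eta\|\le c_2^{1/4}$ and $\epsilon\le1$, the same holds for products of first moments, and hence for the covariances.
\end{proof}

\end{document}
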